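# The Cost of Consistent Variable Selection in Varying-Coefficient Models for Repeated Measurements

Claude

*Autonomous unpublished manuscript*

Oracle properties for varying-coefficient models are usually proved for coefficient functions that are either zero or well separated from zero. In this article we drop the separation and determine how much accuracy must be given up to exclude the irrelevant variables. There are $n$ subjects, each observed at on the order of $m$ independent random times, and $p$ bounded covariates satisfying a sparse eigenvalue condition. A bounded number of the coefficient functions are nonzero, and they are Hölder of order $\alpha>1/2$. The errors may be correlated within subjects and need only a finite variance. Among estimators whose probability of a false selection is at most $\delta\to0$, with $\log(p/\delta)=o(n)$, we find the minimax rate in every $L_q$ norm, $2\le q\le\infty$. One selection rule, which uses neither $\alpha$ nor $q$, attains all of these rates after a suitably tuned spline refit. For finite $q$, under further moment and regularity conditions, the least squares refit has at most $1+o_p(1)$ times the loss of the oracle, uniformly in the coefficients, provided that
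$$\log(p/\delta)=o\big[\min\{(n/m^{2\alpha})^{1/(2\alpha+1)},\ (nm)^{1/(\alpha q+1)}\}\big].$$
A Gaussian example shows that this condition is necessary if every rate-optimal spline oracle is to be matched. The rule searches over subsets and is intended as a theoretical benchmark.

KEY WORDS: Longitudinal data; Median of means; Minimax rate; Oracle property; Uniform asymptotics.

## 1. INTRODUCTION

In a varying-coefficient (VC) model for repeated measurements, the effect of each covariate is a smooth function of time. Subject $i$ is observed at times $t_{ij}\in[0,1]$, and
$$y_{ij}=\mathbf x_i(t_{ij})^T\boldsymbol\beta(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i,\tag{1}$$
where $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ and the errors of one subject may be correlated. The aim is to estimate $\boldsymbol\beta$ together with the set $S=\{k:\beta_k\ne0\}$.

Wang, Li, and Huang (2008) combined the spline estimator of Huang, Wu, and Zhou (2002, 2004) with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). For fixed $p$ and fixed $\boldsymbol\beta$, they proved that the zero functions are identified and that the others are estimated as if $S$ were known. High-dimensional extensions are due to Wei, Huang, and Li (2011), Xue and Qu (2012), and Cheng, Honda, Li, and Peng (2014); see Lu, Zhang, Wang, and Ran (2026) for a recent treatment. These oracle results require the nonzero functions to be sufficiently large. Klopp and Pensky (2015) obtained minimax $L_2$ rates without that requirement, for independent observations with sub-Gaussian errors, as did Raskutti, Wainwright, and Yu (2012) for additive models. Their risk bounds do not control false selections.

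The distinction matters. In linear regression, every estimator that identifies the zero coefficients has unbounded scaled maximal risk (Yang 2005; Leeb and Pötscher 2008); Song and Cheng (2018) studied a related conflict in high dimensions. On the other hand, a smooth function can be detected below its estimation error (Ingster and Suslina 2003). Ingster and Stepanova (2014) and Butucea and Stepanova (2017) used this fact for selection in Gaussian white noise under $L_2$ separation. Brown, Low, and Zhao (1997) showed that superefficiency behaves differently under integrated and pointwise losses. We should therefore expect the cost of selection in (1) to depend on the loss and on the sampling frequency.

In this article we determine that cost. Call an estimator *$\delta$-sparse* over a family of models if, in each model, it sets all $\beta_k$, $k\notin S$, to zero with probability at least $1-\delta$. Let $J_i\asymp m$, $N=nm$, and $\Lambda=\log(p/\delta)$. Suppose that $|S|$ is bounded, the functions are Hölder of order $\alpha>1/2$, $\delta\to0$, and $\Lambda=o(n)$. Under the design and finite-variance conditions of Section 5, the minimax $L_q$ rate of $\delta$-sparse estimators, $2\le q<\infty$, is
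$$N^{-\alpha/(2\alpha+1)}+(\Lambda/n)^{1/2}+(\Lambda/N)^{(\alpha+1/q)/(2\alpha+1)}.\tag{2}$$
For $q=\infty$, $\Lambda$ is replaced by $\Lambda+\log n$. The first term is the cost of smoothing. The second comes from effects that resemble subject-level noise, and the third from effects confined to a short period. The third term is never larger than the second when $q=2$, but it can dominate both of the others when $q>2$. A single selected set is optimal for all of these losses and smoothness levels. When $q<\infty$ and the last two terms are negligible, we prove, under two more regularity conditions, an oracle property that is uniform in $\boldsymbol\beta$ and has constant 1. We also prove a converse. We are not aware of earlier results of this kind for model (1).

Sections 2–4 describe the procedure and its tuning. Section 5 states the theorems, and Section 6 discusses their limitations. All proofs are in the Appendix.

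## 2. BASIS FUNCTION EXPANSION AND SELECTION BY ESTIMATED CONTRASTS

Let $\mathcal G_L$ be the splines of fixed degree $d\ge1$ on $L$ equal subintervals of $[0,1]$, with B-spline basis $\mathbf B=(B_1,\dots,B_{L+d})^T$. We write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for the norms and inner product on $[0,1]$, and put $\sigma_L^2=1/n+L/N$. For a set $I$ of subjects, let
$$\mathbb P_Iz=\frac1{|I|}\sum_{i\in I}\frac1{J_i}\sum_{j=1}^{J_i}z_{ij},$$
and write $\mathbb P_n$ when $I$ contains all subjects.

For a set $U$ of variables, the *least squares fit* $\hat{\boldsymbol\beta}^U(I,L)$ minimizes
$$\mathbb P_I\Big\{y_{ij}-\sum_{k\in U}x_{ik}(t_{ij})g_k(t_{ij})\Big\}^2$$
over $g_k\in\mathcal G_L$. Components outside $U$ are zero, and ties are resolved by the smallest coefficient norm. The *median fit* $\tilde{\boldsymbol\beta}^U(I,L,h)$ splits $I$ into $2h+1$ equal groups, computes the least squares fit in each, and takes the median of each B-spline coefficient. Any subjects left over in a split are ignored.

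Suppose that $|S|\le s$, and let $\mathcal T$ contain all sets of at most $s$ variables. Divide the subjects into halves $I_1$ and $I_2$. The first half proposes directions $v$, and the second tests whether $\langle v,\beta_k\rangle>0$. Put
$$K=\lceil21s\Lambda\rceil,\qquad m_0=\min\{m,\lceil n/\log^4n\rceil\},\qquad L_b=2^bm_0.$$
Each variable $k$ has an indexed list $\mathcal V_k$ of directions, and each direction has a number $K_v$ of groups. The list has two parts.

(i) For $T\in\mathcal T$ containing $k$ and integers $0\le b,h\le\log_2n$, it contains
$$v=\operatorname{sign}(g)(|g|-u_{bh})_+,\qquad g=\tilde\beta_k^T(I_1,L_b,h).\tag{3}$$
Here $u_{b0}=0$, $u_{bh}=2^h\sigma_{L_b}$ for $h\ge1$, and $K_v=K+2(b+h)$.

(ii) It contains $\pm B_l$ for every B-spline of $\mathcal G_{2^b}$, $0\le b\le\log_2n$, with $K_v=K+\lceil4\log_2n\rceil$.

Given $v$, split $I_2$ into $K_v$ equal groups $I$ and set $L_v=\lceil(n/K_v)/\log^2(n/K_v)\rceil$. Let $\theta_k^U(v)$ be the median over the groups of $\langle v,\hat\beta_k^U(I,L_v)\rangle$. Define
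$$\Theta_k(v)=\min_{T\in\mathcal T}\max_{T'\in\mathcal T}\theta_k^{T\cup T'}(v),\qquad
\lambda(v)=a\Big\{\Big(\frac{K_v}n\Big)^{1/2}\|v\|_1+\Big(\frac{K_v}N\Big)^{1/2}\|v\|_2\Big\}.\tag{4}$$
The selected set is
$$\hat S=\{k:\Theta_k(v)>\lambda(v)\text{ for some }v\in\mathcal V_k\}.\tag{5}$$

*Remark.* Several ingredients are borrowed. Testing a hypothesis suggested by an independent half sample goes back to Cox (1975), and Kim and Ramdas (2024) used it for directions in high dimensions. Medians over groups are due to Nemirovsky and Yudin (1983), and Lecué and Lerasle (2020) used them in a min–max criterion. Testing over a grid of resolutions follows Spokoiny (1996).

## 3. COMPUTATIONAL ALGORITHM

Step 1: Compute the directions from $I_1$.

Step 2: Compute (4) from $I_2$ and form $\hat S$.

Step 3: Refit the variables in $\hat S$ on all subjects, by least squares or by the median fit.

The cost is of order $p^{3s}$ times a polynomial in $N$.

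## 4. SELECTION OF TUNING PARAMETERS

Apart from $d$ and $s$, the set $\hat S$ depends only on the level $\delta$ and the constant $a$. It uses neither the smoothness nor the loss, which enter only in Step 3. Put $\ell=1$ if $q<\infty$ and $\ell=\log n$ if $q=\infty$. Define
$$r_n=\Big(\frac\ell n\Big)^{1/2}+\Big(\frac\ell N\Big)^{\alpha/(2\alpha+1)},\qquad
\Delta_n=\Big(\frac\Lambda n\Big)^{1/2}+\Big(\frac\Lambda N\Big)^{\gamma},\qquad\gamma=\frac{\alpha+1/q}{2\alpha+1}.$$
The rate-optimal number of subintervals for the refit is $L_*=\lceil r_n^{-1/\alpha}\rceil$.

## 5. LARGE-SAMPLE PROPERTIES

The quantities $p\ge2$, $m$, and $\delta$ may depend on $n$, whereas $s\ge1$ and $M\ge2$ are fixed. Our conditions are as follows.

(C1) $\varepsilon_{ij}=\eta_i(t_{ij})+e_{ij}$. The measurable processes $\mathbf x_i$, the measurable processes $\eta_i$, the times $t_{ij}$, and the variables $e_{ij}$ form four independent iid families. The times have a density $f$ with $1/M\le f\le M$. The $J_i$ are nonrandom, with $m\le J_i\le Mm$.

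(C2) Let $\boldsymbol\Sigma(t)=E\{\mathbf x_1(t)\mathbf x_1(t)^T\}$. Every principal submatrix $\boldsymbol\Sigma_U(t)$ with $|U|\le2s$ has its eigenvalues in $[1/M,M]$.

(C3) $|x_{ik}(t)|\le M$.

(C4) $\eta_1(t)$ and $e_{11}$ have mean 0, and $\tau^2(t)=E\eta_1(t)^2+Ee_{11}^2\le M$.

Let $\mathcal B$ contain all $\boldsymbol\beta$ with $|S|\le s$ whose components have Hölder norm of order $\alpha$ at most $R$. Let $\mathcal P$ be the family of models satisfying (C1)–(C4) with $\boldsymbol\beta\in\mathcal B$. No lower bound is placed on the nonzero functions.

**Theorem 1.** Let $1/2<\alpha\le d$, $R>0$, and $2\le q\le\infty$. Suppose that $\delta\to0$ and $\Lambda=o(n)$. Fix $a\ge a_0$, where $a_0$ depends only on $M$, $s$, and $d$. Then parts a–c hold uniformly over $\mathcal P$.

a. $P(\hat S\subset S)\ge1-\delta$ for all large $n$.

b. $\max_{k\notin\hat S}\|\beta_k\|_q=O_p(r_n+\Delta_n)$. If $q<\infty$ and $\Delta_n=o(r_n)$, this maximum is $o_p(r_n)$.

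c. Let $\hat{\boldsymbol\beta}$ be the median refit with $L=L_*$ and $h=\lceil q/2\rceil$, or $h=\lceil\log n\rceil$ if $q=\infty$. Then $\max_k\|\hat\beta_k-\beta_k\|_q=O_p(r_n+\Delta_n)$.

d. There is $c>0$ such that, for all large $n$, every estimator $\check{\boldsymbol\beta}$ that is $\delta$-sparse over $\mathcal P$ satisfies
$$\sup_{\mathcal P}P\Big\{\max_k\|\check\beta_k-\beta_k\|_q\ge c(r_n+\Delta_n)\Big\}\ge\tfrac12.$$

**Corollary 1.** Under the conditions of Theorem 1, if $\min_{k\in S}\|\beta_k\|_2$ is bounded away from 0, then $P(\hat S=S)\to1$.

In that case the least squares refit equals the oracle fit $\hat{\boldsymbol\beta}^{or}$, the least squares fit of $S$ on all subjects, with probability tending to 1. Thus, in the present setting, the conclusions of Wang et al. (2008) are obtained for every $p=\exp\{o(n)\}$, still with only a finite error variance.

We next ask when selection costs nothing. For $q=\infty$, the rate $r_n$ is retained if and only if $\Lambda=O(\log n)$. For $q<\infty$, the relation $\Delta_n=o(r_n)$ is equivalent to
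$$\Lambda=o\big[\min\{(n/m^{2\alpha})^{1/(2\alpha+1)},\ N^{1/(\alpha q+1)}\}\big].\tag{6}$$
Under (6) we can match the oracle's constant. This requires two more conditions.

(C5) The law of $(\eta_1,e_{11})$ does not depend on $n$, $\sup_tE|\eta_1(t)|^q+E|e_{11}|^q<\infty$, and $Ee_{11}^2>0$.

(C6) Let $\mathbf A=f\boldsymbol\Sigma$, extended by 0 outside $[0,1]$. Then $\sup_{n,k,k'}\int|A_{kk'}(t+u)-A_{kk'}(t)|\,dt\to0$ as $u\to0$.

Condition (C6) is automatic when $p$ and the design distribution are fixed. Let $\Pi$ be the $L_2$ projection onto $\mathcal G_L$, with kernel $\Pi(t,u)$. The leading variance of the fit of a nonrandom set $T$ is
$$\nu_k^T(t)^2=\frac1{n^2}\sum_{i=1}^n\frac1{J_i}\int_0^1\Pi(t,u)^2\,\frac{\tau^2(u)}{f(u)}\,\{\boldsymbol\Sigma_T(u)^{-1}\}_{kk}\,du.\tag{7}$$

**Theorem 2.** Assume the conditions of Theorem 1 with $q<\infty$, together with (C5), (C6), and (6). Suppose that $\liminf L/L_*>0$ and $L\log L=o(n)$. Let $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\beta}^{or}$ be the least squares fits of $\hat S$ and $S$ in $\mathcal G_L$. Then, uniformly over $\boldsymbol\beta\in\mathcal B$:

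a. For each $\epsilon>0$, with probability tending to 1,
$$\|\hat\beta_k-\beta_k\|_q\le(1+\epsilon)\|\hat\beta_k^{or}-\beta_k\|_q\qquad\text{for all }k.$$

b. With $\Phi$ the standard normal distribution function,
$$\max_{k\in\hat S}\,\sup_z\Big|\int_0^11\{\hat\beta_k(t)-\Pi\beta_k(t)\le z\,\nu_k^{\hat S}(t)\}\,dt-\Phi(z)\Big|=o_p(1).$$
If $L/L_*\to\infty$, then $\Pi\beta_k$ may be replaced by $\beta_k$.

Part b says that, for selected variables, normal intervals that ignore the selection have the nominal coverage on average across time. This is the notion of coverage used by Wahba (1983) and Nychka (1988).

For the converse, consider the *Gaussian model*. In it $f=1$, the covariates are independent random signs that are constant in time, $\eta_i(t)\equiv Z_i$, and $Z_i$ and $e_{ij}$ are standard normal. It satisfies (C1)–(C6).

**Theorem 3.** In the Gaussian model, let $1/2<\alpha\le d$, $2\le q<\infty$, and $\delta\to0$, and suppose that (6) fails. For every $B>0$ there is $c_1>0$ with the following property. If the oracle uses $L=\lceil c_1L_*\rceil$, then every estimator that is $\delta$-sparse over $\mathcal B$ satisfies
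$$\limsup_n\,\sup_{\mathcal B}P\big(\|\check\beta_k-\beta_k\|_q>B\|\hat\beta_k^{or}-\beta_k\|_q\text{ for some }k\big)\ge\tfrac14.$$

For example, with $\alpha=2$ and bounded $m$, the boundary is $\Lambda=o(n^{1/5})$ in $L_2$ and $\Lambda=o(n^{1/9})$ in $L_4$, although the oracle is the same in both cases. For fixed $p$, some $\delta\to0$ satisfies (6) exactly when $m=o(n^{1/(2\alpha)})$. This is the sparse sampling regime of Cai and Yuan (2011).

*Remark.* The SCAD estimator does not have the property in Theorem 2a. Take the Gaussian model with fixed $p$, $q=2$, $L=L_*$, and a penalty level with $\lambda_n\to0$ and $\lambda_n/r_n\to\infty$, as Wang et al. (2008) require. Section A.5 shows that a constant coefficient of size $(\lambda_nr_n)^{1/2}\gg r_n$ is estimated as zero with probability tending to 1.

## 6. DISCUSSION

We have found the minimax rate of sparse estimation in every $L_q$ norm, $2\le q\le\infty$, and the condition under which the oracle property is uniform for finite $q$. The results have several limits. The sparsity is bounded, upper bounds for $s$ and $M$ are needed, and the search is impractical unless $p$ or $s$ is small. Several of the high-dimensional results cited in Section 1 allow growing sparsity and use faster algorithms, so ours do not contain them. We also assume comparable $J_i$ and $\alpha>1/2$. The refit uses $\alpha$, and we have not studied estimation of (7). Finally, the lower bounds use time-invariant covariates, and particular designs may allow better rates.

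## APPENDIX: PROOFS

Uniform statements are proved along an arbitrary sequence of models, and $n$ is always taken large. The constants $C$ and $c$ do not depend on $n$, $m$, $p$, $L$, or $\boldsymbol\beta$. We use three known facts.

(F1) The B-splines are nonnegative, sum to 1, and are each supported on at most $d+1$ adjacent subintervals. For $1\le q\le\infty$, $\|\sum_l\gamma_lB_l\|_q\asymp L^{-1/q}|\boldsymbol\gamma|_q$. A function with Hölder norm $R'$ of order $\alpha'\le d+1$ is within $CR'L^{-\alpha'}$ of $\mathcal G_L$ in the supremum norm (DeVore and Lorentz 1993).

(F2) If a symmetric matrix has bounded bandwidth and eigenvalues in $[c,C]$, the entries of its inverse decay geometrically away from the diagonal. The constants depend only on these bounds (Demko, Moss, and Smith 1984). Band-matrix bounds of this kind are standard for spline regression; see also Huang (2003) on its stability.

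(F3) For independent centered variables and $q\ge2$, $E|\sum X_i|^q\le C_q\{(\sum EX_i^2)^{q/2}+\sum E|X_i|^q\}$ (Rosenthal 1970).

### A.1 Useful Lemmas

Let $H_L(u)=Le^{-c_0L|u|}$, with $c_0$ a small constant. Convolution with $H_L$ is bounded on every $L_q$. With $\mathbf G_0=L\int\mathbf B\mathbf B^T$, we have $\Pi(t,u)=L\mathbf B(t)^T\mathbf G_0^{-1}\mathbf B(u)$. Facts (F1) and (F2) give
$$|\Pi(t,u)|\le CH_L(t-u),\qquad\int\Pi(t,u)^2du=\Pi(t,t)\asymp L.\tag{A.1}$$
Hence $\|\beta_k-\Pi\beta_k\|_\infty\le CL^{-\alpha}$ and $\|\Pi\beta_k\|_\infty\le CL^{1/q}\|\beta_k\|_q$. Optimizing over $L$ gives, for $q<\infty$,
$$\|\beta_k\|_\infty\le C\|\beta_k\|_q^{\alpha q/(\alpha q+1)}.\tag{A.2}$$
For $q<\infty$, the definitions also give $\sigma_{L_*}\asymp r_n$ and $L_*\le n^{1/(2\alpha)}+1$.

**Lemma A.1.** Let $|U|\le2s$. Let $g_k=\sum_l\gamma^*_{kl}B_l$ be a best uniform approximation to $\beta_k$, and put $\rho=\sum_{k\in U}|\beta_k-g_k|+\sum_{k\notin U}|\beta_k|$. There is an event $\mathcal E$, determined by the times and covariates in $I$, with $P(\mathcal E^c)\le CLe^{-c|I|/L}$, for which the following holds. For $k\in U$, nonrandom $v$, and $t\in\operatorname{supp}B_l$, the fit $\hat\beta_k^U(I,L)=\sum_l\hat\gamma_{kl}B_l$ satisfies
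$$E\{\langle v,\hat\beta_k^U-\beta_k\rangle^21_{\mathcal E}\}\le C\Big\{\frac{1+\|\rho\|_\infty^2}{|I|}\Big(\|v\|_1^2+\frac{\|v\|_2^2}m\Big)+\|\rho\|_\infty^2\|v\|_1^2\Big\},\tag{A.3}$$
$$E\{(\hat\gamma_{kl}-\gamma_{kl}^*)^21_{\mathcal E}\}\le C\Big\{\frac{1+\|\rho\|_\infty^2}{|I|}\Big(1+\frac Lm\Big)+(H_L*\rho)(t)^2\Big\}.\tag{A.4}$$
The constants depend only on $M$, $s$, and $d$.

*Proof of Lemma A.1.* Let $\hat{\mathbf G}=L\,\mathbb P_I(\mathbf B\mathbf B^T\otimes\mathbf x_U\mathbf x_U^T)$, with all functions evaluated at $t_{ij}$, and let $\mathbf G=E\hat{\mathbf G}$. Both matrices have bounded bandwidth. By (C1), (C2), and (F1), the eigenvalues of $\mathbf G$ lie in $[c,C]$.

Each of the $O(L)$ entries in the band is an average of $|I|$ independent terms. These terms are bounded by $CL$ and have second moments at most $CL$. Bernstein's inequality gives, for $\epsilon\le1$,
$$P(\max|\hat{\mathbf G}-\mathbf G|>\epsilon)\le CLe^{-c\epsilon^2|I|/L}.\tag{A.5}$$
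Let $\mathcal E$ be the event that this maximum is at most a small constant. On $\mathcal E$, (F2) applies to $\hat{\mathbf G}$.

Least squares reproduces splines, so on $\mathcal E$
$$\hat\gamma_{kl}-\gamma^*_{kl}=\mathbb P_I\{w_{ij}(\varepsilon_{ij}+\rho_{ij})\},\qquad|\rho_{ij}|\le M\rho(t_{ij}),\qquad|w_{ij}|\le CW(t_{ij}),$$
where $W=H_L(t-\cdot)$ and the weights depend only on times and covariates. The same representation holds for $\langle v,\hat\beta_k^U-g_k\rangle$ with $W=H_L*|v|$.

Given the times and covariates, the errors are centered and independent across subjects, and their covariances are bounded by $M$. Because the times are iid,
$$E\{(\mathbb P_Iw\varepsilon)^21_{\mathcal E}\}\le\frac C{|I|^2}\sum_{i\in I}E\Big\{\frac1{J_i}\sum_jW(t_{ij})\Big\}^2\le\frac C{|I|}\Big(\|W\|_1^2+\frac{\|W\|_2^2}m\Big),$$
$$E\{(\mathbb P_Iw\rho)^21_{\mathcal E}\}\le C\langle W,\rho\rangle^2+C\|\rho\|_\infty^2\|W\|_2^2/(|I|m).$$
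Substituting the two choices of $W$, and using $|\langle v,g_k-\beta_k\rangle|\le\|v\|_1\|\rho\|_\infty$, completes the proof.

**Lemma A.2.** Let $|I|\ge\lfloor n/2\rfloor$, $h\le\log_2n$, $L\le2n/\log^4n$, and $k\in T\in\mathcal T$. Put
$$w_T=\sum_{k'\notin T}|\beta_{k'}|,\qquad V(t)=(h+1)^{1/2}\sigma_L+L^{-\alpha}+(H_L*w_T)(t).$$
There is an event $\mathcal E$ of probability at least $1-1/n$ such that $\zeta=\tilde\beta_k^T(I,L,h)-\beta_k$ satisfies, for $x>0$,
$$P\{|\zeta(t)|>x,\mathcal E\}\le\Big\{\frac{CV(t)^2}{x^2}\Big\}^{h+1},\qquad
P(\|\zeta\|_\infty>x,\mathcal E)\le(L+d)\Big(\frac{C\|V\|_\infty^2}{x^2}\Big)^{h+1}.$$

*Proof of Lemma A.2.* Intersect the events of Lemma A.1 over the groups. The complement has probability at most $C(h+1)Le^{-c\log^3n}\le1/n$.

A median coefficient differs from $\gamma_{kl}^*$ by more than $x$ only if at least $h+1$ of the independent groups do. By (A.4) and Chebyshev's inequality, this occurs together with $\mathcal E$ with probability at most $2^{2h+1}\{CV(t)^2/x^2\}^{h+1}$. Finally, $|\zeta(t)|$ is at most $CL^{-\alpha}$ plus the largest error among the at most $d+1$ coefficients active at $t$. Union bounds give both claims.

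**Lemma A.3.** Under the conditions of Theorem 1, there is an event $\mathcal F$ with $P(\mathcal F)\ge1-\delta$ on which
$$|\Theta_k(v)-\langle v,\beta_k\rangle|\le\lambda(v)\qquad\text{for all }k\text{ and }v\in\mathcal V_k.$$

*Proof of Lemma A.3.* Condition on the data in $I_1$, and let $U=S\cup T'$ with $T'\in\mathcal T$. Each group has at least $n/(4K_v)$ subjects, and $n/K_v\to\infty$ uniformly in $v$. In Lemma A.1 we therefore have $P(\mathcal E^c)\le1/16$. Because $\alpha>1/2$, we also have
$$\|\rho\|_\infty\le CRL_v^{-\alpha}\le(K_v/n)^{1/2}.$$
By (A.3), for a suitable $a_0$, one group's estimate of $\langle v,\beta_k\rangle$ errs by more than $\lambda(v)$ with probability at most $1/8$. If $k\notin U$, the error is 0. The median thus errs with probability at most $2^{K_v}8^{-K_v/2}=2^{-K_v/2}$.

The sum of $2^{-(K_v-K)/2}$ is at most 4 over the directions (3) with given $(k,T)$. It is at most 1 over the B-spline directions for given $k$. Since $|\mathcal T|\le p^{2s}$, the probability of an error for some $(k,v,T')$ is at most
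$$5s|\mathcal T|^22^{-K/2}\le p^{7s}2^{-K/2}\le\delta.$$
Let $\mathcal F$ be the complementary event. On $\mathcal F$, choosing $T=S$ in (4) gives $\Theta_k(v)\le\langle v,\beta_k\rangle+\lambda(v)$. Choosing $T'=S$ for each $T$ gives $\Theta_k(v)\ge\langle v,\beta_k\rangle-\lambda(v)$.

**Lemma A.4.** Assume the conditions of Theorem 1 with $q<\infty$, and put
$$D=\Delta_n+\{n^{-1}\log(2+nr_n^2)\}^{1/2}+(N^{-1}\log n)^\gamma.$$
For every sequence $1\le\omega\le\log n$,
$$\max_{k\notin\hat S}\|\beta_k\|_q=O_p(r_n/\omega+\omega^{3q}D).$$

*Proof of Lemma A.4.* Fix $k\in S$ and write $\beta=\beta_k$ and $r=r_n$. We work on $\mathcal F\cap\{k\notin\hat S\}$, where
$$\langle v,\beta\rangle\le2\lambda(v)\qquad\text{for all }v\in\mathcal V_k.\tag{A.6}$$
Only the directions (3) with $T=S$ are needed.

We first bound $\|\beta\|_2$. Let $b$ be the smallest index with $L_b\ge\omega^{2q}L_*$. Either $b=0$ and $L_b\le m$, or $m_0=m$ and $L_b\le2\omega^{2q}L_*$. In both cases $L_b\le2n/\log^4n$, and
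$$L_b^{-\alpha}\le\omega^{-q}r,\qquad\sigma_{L_b}\le C\omega^qr,\qquad2^b\le C\omega^{2q}nr^2.\tag{A.7}$$
For the direction $v=\beta+\zeta$ with $h=0$, it follows that $K_v\le C\omega nD^2$. Hence $\lambda(v)\le C\omega D\|v\|_2$. Lemma A.1 gives
$$\langle\zeta,\beta\rangle=O_p(\omega^{-q}r+n^{-1/2})\|\beta\|_2,\qquad\|\zeta\|_2=O_p(\omega^qr).$$
Thus (A.6) implies $\|\beta\|_2^2\le O_p(\omega^{-q}r+\omega D)\|\beta\|_2+O_p(\omega^{q+1}rD)$. Solving this inequality gives
$$\|\beta\|_2=O_p(\omega^{-q}r+\omega^{2q+1}D).\tag{A.8}$$
This proves the lemma for $q=2$.

Now let $q>2$, and let $b$ be the smallest index with $L_b\ge L_*$. Then $\sigma=\sigma_{L_b}\asymp r$ and $b\le C\log(2+nr^2)$. For $h\ge1$, let $v_h$ be the direction (3), with threshold $u_h=2^h\sigma$. Let $\zeta_h$ be the error of its median fit, and put $z_h=(|\zeta_h|-u_h/2)_+$.

The events of Lemma A.2 hold for all $h\le\log_2n$ with probability tending to 1. Call their intersection $\mathcal E$. Integrating the tail bound from $u_h/2$ gives
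$$E\{z_h(t)^21_{\mathcal E}\}\le u_h^2\{C(h+1)4^{-h}\}^{h+1}\le Cu_h^22^{-h^2}.\tag{A.9}$$

Let $h_1\ge1$ be the smallest index with $u_{h_1}\ge C_1(\omega\sigma+D)$. We have $(K_{v_h}/n)^{1/2}\le C(D+h^{1/2}\sigma)$. A sufficiently large constant $C_1$ therefore ensures that $u_h\ge4a(K_{v_h}/n)^{1/2}$ for all $h\ge h_1$.

Where $v_h\ne0$, we have $\operatorname{sign}(v_h)\beta\ge|v_h|+u_h/2-z_h$. Consequently,
$$\langle v_h,\beta\rangle\ge\|v_h\|_2^2+\tfrac12u_h\|v_h\|_1-\|v_h\|_2\|z_h\|_2.$$
For $h\ge h_1$, the middle term absorbs the $L_1$ part of $2\lambda(v_h)$. With $\kappa=(\Lambda+\log n)/N$, (A.6) then gives $\|v_h\|_2\le\|z_h\|_2+C\kappa^{1/2}$. Since $(|\beta|-2u_h)_+\le|v_h|+z_h$,
$$\|(|\beta|-2u_h)_+\|_2\le2\|z_h\|_2+C\kappa^{1/2}.$$

On the set $\{4u_h<|\beta|\le8u_h\}$, we have $|\beta|^q\le4(8u_h)^{q-2}(|\beta|-2u_h)_+^2$. This set is empty unless $4u_h<\|\beta\|_\infty\le R$, which forces $h\le\log_2n$. Summing over the nonempty sets with $h\ge h_1$ yields
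$$\|\beta\|_q^q\le(4u_{h_1})^{q-2}\|\beta\|_2^2+C\sum_{h_1\le h\le\log_2n}u_h^{q-2}\|z_h\|_2^2+C\kappa\|\beta\|_\infty^{q-2}.\tag{A.10}$$

By (A.9) and $2^{h_1}\ge\omega$, the sum is $O_p\{(r/\omega)^q\}$. By (A.2) and Young's inequality, the last term is at most $\frac12\|\beta\|_q^q+C\kappa^{\gamma q}$, and $\kappa^\gamma\le D$. For the first term, write $u=u_{h_1}\le C(\omega r+D)$. Then
$$u^{1-2/q}\|\beta\|_2^{2/q}=(u/\omega^2)^{1-2/q}(\omega^{q-2}\|\beta\|_2)^{2/q}\le u/\omega^2+\omega^{q-2}\|\beta\|_2.$$
By (A.8), this is $O_p(r/\omega+\omega^{3q}D)$. Because $|S|\le s$, the lemma follows.

Fix a smooth $\varphi$ supported on $[-1/2,1/2]$, with $0\le\varphi\le1=\varphi(0)$.

**Lemma A.5.** In the Gaussian model, let $\delta\le1/8$, $1\le\Lambda'\le\min(\Lambda,n)$, and $w=(\Lambda'/N)^{1/(2\alpha+1)}$. For a small constant $c$, let $\psi$ be either
$$\psi_1\equiv c(\Lambda'/n)^{1/2}\qquad\text{or}\qquad\psi_2(t)=cw^\alpha\varphi\{(t-1/2)/w\}.$$
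For every $\delta$-sparse estimator there is a $k$ such that $P(\check{\boldsymbol\beta}=\mathbf 0)\ge1/2$ when $\beta_k=\psi$ and all other coefficients vanish. Moreover, $\|\psi_2\|_q\asymp(\Lambda'/N)^\gamma$.

*Proof of Lemma A.5.* Both functions lie in the Hölder ball when $c$ is small, and the norm of $\psi_2$ follows by scaling. Let $P_k$ be the law described in the lemma, and let $P_0$ correspond to $\boldsymbol\beta=\mathbf 0$.

The error covariance of a subject is $\mathbf I+\mathbf 1\mathbf 1^T$. The divergence $\mathrm{KL}(P_k\|P_0)$ is therefore at most $n\psi_1^2/2$ in the first case and at most $MN\|\psi_2\|_2^2/2$ in the second. For small $c$, both bounds are at most $\Lambda/8$.

Let $E_k$ be the event that $\check{\boldsymbol\beta}$ has support $\{k\}$. These events are disjoint, and each is a false selection under $P_0$. Hence $P_0(E_k)\le\delta/p$ for some $k$. The data processing inequality gives
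$$P_k(E_k)\le\{\mathrm{KL}(P_k\|P_0)+\log2\}/\Lambda\le3/8,$$
because $\Lambda\ge\log16$. Under $P_k$, a false selection has probability at most $1/8$. The remaining probability belongs to $\{\check{\boldsymbol\beta}=\mathbf 0\}$.

### A.2 Proofs of Theorem 1 and Corollary 1

Part a follows from Lemma A.3, since $\Theta_k(v)\le\lambda(v)$ on $\mathcal F$ whenever $\beta_k=0$.

For part b with $q<\infty$, note that $(N^{-1}\log n)^\gamma=o(r_n)$, because $\gamma>\alpha/(2\alpha+1)$. Hence $D=O(r_n+\Delta_n)$, and we apply Lemma A.4 with $\omega=1$. If $\Delta_n=o(r_n)$, then $nr_n^2\to\infty$ and $D=o(r_n)$. In that case we take $\omega=\min\{\log n,(r_n/D)^{1/(3q+1)}\}\to\infty$.

For $q=\infty$, choose a power of two $L\asymp(r_n+\Delta_n)^{-1/\alpha}$, and put $K'=\Lambda+\log n$. For $k\notin\hat S$, (A.6) applied to $\pm B_l$ gives
$$L|\langle B_l,\beta_k\rangle|\le C\{(K'/n)^{1/2}+(K'L/N)^{1/2}\}\le C(r_n+\Delta_n).$$
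By (F2), $\|\Pi\beta_k\|_\infty$ obeys the same bound. Adding $\|\beta_k-\Pi\beta_k\|_\infty\le CL^{-\alpha}$ proves part b.

For part c, fix $T\subset S$ and apply Lemma A.2 to the refit of $T$. If $q<\infty$, then $2h+2>q$, so $E\{|\zeta(t)|^q1_{\mathcal E}\}\le CV(t)^q$. If $q=\infty$, use the second tail bound with $x$ a large multiple of $\|V\|_\infty$. In both cases,
$$\|\zeta\|_q=O_p(\|V\|_q)=O_p(r_n+\|w_T\|_q).$$
There are at most $2^s$ such sets $T$, so the bound holds for all of them at once. Parts a and b now give part c.

For part d, it suffices to treat each term of $r_n+\Delta_n$ separately. Lemma A.5 with $\Lambda'=\Lambda$ gives both terms of $\Delta_n$, and hence also $n^{-1/2}$.

Next take the Gaussian model with $\eta_i=0$ and $S\subset\{1\}$. Multiplying $y_{ij}$ by $x_{i1}$ produces ordinary Gaussian regression with on the order of $N$ observations. There every estimator has worst-case error at least $cN^{-\alpha/(2\alpha+1)}$ in $L_q$, $q<\infty$, and at least $c(\log N/N)^{\alpha/(2\alpha+1)}$ in $L_\infty$, with probability tending to 1 (Stone 1982).

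The term $(\log n/n)^{1/2}$ for $q=\infty$ remains. Put $L_0=\lfloor n^{1/(4\alpha)}\rfloor$ and $\varphi_l(t)=\varphi(L_0t-l+1/2)$ for $l\le L_0$. In the Gaussian model, replace $\eta_i$ by $\sum_lZ_{il}\varphi_l$, with independent standard normal $Z_{il}$. Conditions (C1)–(C4) still hold.

The $L_0$ alternatives $\beta_1=c(\log n/n)^{1/2}\varphi_l$ lie in the Hölder ball and are $c(\log n/n)^{1/2}$ apart. Each one only shifts the variables $Z_{il}$ by $\pm c(\log n/n)^{1/2}$. Its divergence from $\boldsymbol\beta=\mathbf 0$ is therefore at most $c^2\log n/2$. For small $c$, Fano's inequality shows that every test among these alternatives has maximal error probability at least $1/2$. This proves part d.

Corollary 1 follows from parts a and b with $q=2$, because $r_n+\Delta_n\to0$.

### A.3 Proof of Theorem 2

We need three more lemmas. The first does not use (6).

**Lemma A.6.** Fix $t$ and $q\ge2$. Let $\zeta_{ij}$ be the same measurable function of $(t_{ij},e_{ij},\mathbf x_i,\eta_i)$ for all $i$ and $j$. Put $z_{ij}=H_L(t-t_{ij})\zeta_{ij}$ and $\mu=E\{H_L(t-t_{11})|\zeta_{11}|^q\}$. Then
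$$E|\mathbb P_Iz-Ez_{11}|^q\le C\Big\{|I|^{-q/2}+\Big(\frac L{|I|m}\Big)^{q/2}+\Big(\frac L{|I|m}\Big)^{q-1}\Big\}\mu.$$
For the full sample with $L\le N$, the bound is $C\sigma_L^q\mu$.

*Proof of Lemma A.6.* Let $E_i$ denote expectation given $(\mathbf x_i,\eta_i)$, and put $\mu_i=E_i\{H_L(t-t_{i1})|\zeta_{i1}|^q\}$. We have $H_L\le L$ and $E_iH_L(t-t_{i1})\le C$. Hölder's inequality gives
$$|E_iz_{i1}|^q\le C\mu_i,\qquad E_iz_{i1}^2\le CL\mu_i^{2/q},\qquad E_i|z_{i1}|^q\le L^{q-1}\mu_i.$$
Applying (F3) to the average of $E_iz_{i1}-Ez_{11}$ gives the first term. Given all of the processes, the variables $z_{ij}-E_iz_{ij}$ are independent and centered. Applying (F3) to them, and using $(|I|^{-1}\sum\mu_i^{2/q})^{q/2}\le|I|^{-1}\sum\mu_i$, gives the other two terms.

We also record a deterministic bound. Let $\hat{\mathbf g}$ be the full-sample least squares fit of $T$ to arbitrary responses $u_{ij}$. Its coefficient vector is $\hat{\mathbf G}^{-1}\mathbf c$, where $\mathbf c=L\,\mathbb P_n(\mathbf B\otimes\mathbf x_T\,u)$. The spline $\mathbb P_n\{\Pi(\cdot,t_{ij})\mathbf x_Tu\}$ has coefficient vector $(\mathbf G_0^{-1}\otimes\mathbf I)\mathbf c$. By (F1) and (F2), on the event $\mathcal E$ of Lemma A.1,
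$$\|\hat{\mathbf g}\|_q\le C\|\mathbb P_n\{\Pi(\cdot,t_{ij})\mathbf x_Tu_{ij}\}\|_q.\tag{A.11}$$

Under the conditions of Theorem 2,
$$L/m\to\infty,\qquad\sigma_L^2\asymp L/N,\qquad L^{-\alpha}+r_n\le C\sigma_L.$$
By (A.1) and (C5), $\nu_k^T(t)\asymp\sigma_L$ uniformly in $t$. Define
$$\mathbf Z^T(t)=\mathbb P_n\{\Pi(t,t_{ij})\mathbf A_T(t_{ij})^{-1}\mathbf x_T\,\varepsilon_{ij}\},$$
where the superscript $T$ refers to the set of variables. Lemma A.6 gives $\sup_tE|\mathbf Z^T(t)|^q\le C\sigma_L^q$.

**Lemma A.7.** Under the conditions of Theorem 2, for each nonempty $T\subset S$, the full-sample fit satisfies
$$\|\hat{\boldsymbol\beta}^T_T-\Pi\boldsymbol\beta_T-\mathbf Z^T\|_q=o_p(\sigma_L)+O_p(\|w_T\|_q).$$

*Proof of Lemma A.7.* Write $\mathbf A=\mathbf A_T$, $\mathbf Z=\mathbf Z^T$, and $\mathbf x=\mathbf x_T$. By (C6),
$$\chi=\iint H_L(t-u)|\mathbf A(t)-\mathbf A(u)|\,du\,dt\to0.$$
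We apply (A.11) to the responses
$$u_{ij}=\sum_{k\in S\setminus T}x_{ik}\beta_k+\mathbf x^T(\boldsymbol\beta_T-\Pi\boldsymbol\beta_T)+(\varepsilon_{ij}-\mathbf x^T\mathbf Z),$$
and bound the three contributions to its right side.

The mean of the first contribution has norm at most $C\|w_T\|_q$. By Lemma A.6, its fluctuation is $O_p(\sigma_L\|w_T\|_q)$.

Because $\Pi(\boldsymbol\beta_T-\Pi\boldsymbol\beta_T)=\mathbf 0$, the mean of the second contribution is
$$\int\Pi(t,u)\{\mathbf A(u)-\mathbf A(t)\}(\boldsymbol\beta_T-\Pi\boldsymbol\beta_T)(u)\,du.$$
Its norm is at most $CL^{-\alpha}\chi^{1/q}$. The fluctuation is $O_p(\sigma_LL^{-\alpha})$. Both are $o_p(\sigma_L)$.

The third contribution is $\mathbf R_1+\mathbf R_2+\mathbf R_3$, where
$$\mathbf R_1(t)=\mathbb P_n[\Pi(t,t_{ij})\{\mathbf A(t_{ij})-\mathbf A(t)\}\mathbf A(t_{ij})^{-1}\mathbf x\varepsilon_{ij}],$$
$$\mathbf R_2(t)=\int\Pi(t,u)\{\mathbf A(t)-\mathbf A(u)\}\mathbf Z(u)\,du,$$
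$$\mathbf R_3=\Pi(\mathbf A\mathbf Z)-\mathbb P_n\{\Pi(\cdot,t_{ij})\mathbf x\mathbf x^T\mathbf Z(t_{ij})\}.$$
Here we used $\Pi\mathbf Z=\mathbf Z$. Lemma A.6 and (C5) give $E\|\mathbf R_1\|_q^q\le C\sigma_L^q\chi$. Jensen's inequality and the moment bound for $\mathbf Z$ give the same bound for $\mathbf R_2$.

The coefficients of $\mathbf R_3$ are those of $\mathbf Z$ multiplied by $(\mathbf G_0^{-1}\otimes\mathbf I)(\mathbf G-\hat{\mathbf G})$. By (A.5) and $L\log L=o(n)$, we get $\|\mathbf R_3\|_q=o_p(1)\|\mathbf Z\|_q=o_p(\sigma_L)$. This completes the proof.

**Lemma A.8.** Assume the conditions of Theorem 2. Let $F_n$ be nonrandom measurable functions with $|F_n(t,0)|\le C$ and
$$|F_n(t,z)-F_n(t,z')|\le C|z-z'|(1+|z|+|z'|)^{q-1}.$$
Let $\xi$ be standard normal. For $k\in T\subset S$,
$$\int F_n\{t,Z_k^T(t)/\sigma_L\}\,dt-\int EF_n\{t,\nu_k^T(t)\xi/\sigma_L\}\,dt=o_p(1).$$

*Proof of Lemma A.8.* Write $Z=Z_k^T$ and $\nu=\nu_k^T$. We first reduce to bounded errors. Let $\varepsilon'_{ij}$ be $\varepsilon_{ij}1\{|\varepsilon_{ij}|\le B\}$ minus its conditional mean given $t_{ij}$. Define $Z'$ and $\nu'$ from these errors, and put
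$$\epsilon_B^q=\int E(|\varepsilon_{11}-\varepsilon_{11}'|^q\mid t_{11}=u)\,du.$$
By (C5), $\epsilon_B$ does not depend on $n$ and tends to 0 as $B\to\infty$. Lemma A.6 gives $E\|Z-Z'\|_q^q\le C\sigma_L^q\epsilon_B^q$.

The quantity $\nu(t)$ is a weighted $L_2$ norm of the error. The triangle inequality and (A.1) therefore give
$$|\nu(t)-\nu'(t)|^2\le C\sigma_L^2\int H_L(t-u)E\{(\varepsilon_{11}-\varepsilon_{11}')^2\mid t_{11}=u\}\,du.$$
Hence $\|\nu-\nu'\|_q\le C\sigma_L\epsilon_B$. By Hölder's inequality, truncation changes each integral in the lemma by at most $C\epsilon_B$ in mean. We may thus assume that the errors are bounded.

All moments of $Z(t)/\sigma_L$ are then bounded, by Lemma A.6. Fix $t\ne t'$. Pairs of distinct observations from one subject contribute $O(1/n)=o(\sigma_L^2)$ to the covariance matrix of $(Z(t),Z(t'))$. The remaining terms give the variances $\nu(t)^2$ and $\nu(t')^2$, and a covariance bounded by
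$$CN^{-1}\int H_L(t-u)H_L(t'-u)\,du=o(\sigma_L^2).$$
By Lemma A.6 with $|I|=1$, the fourth moments of the subjects' contributions sum to $O\{(L/N)^3\}=o(\sigma_L^4)$. Lyapunov's theorem therefore applies.

Every subsequence has a further subsequence along which both standardized variances converge, and $F_n(t,\cdot)$ and $F_n(t',\cdot)$ converge locally uniformly. Along it, $(Z(t),Z(t'))/\sigma_L$ converges to a pair of independent normal variables. Let $Y_n(t)$ be the difference of the two integrands in the lemma. Uniform integrability gives $E\{Y_n(t)Y_n(t')\}\to0$. These expectations are bounded uniformly in $(t,t')$, so dominated convergence gives $E(\int Y_n)^2\to0$. The lemma is proved.

We now prove the theorem. By Theorem 1, $\hat S\subset S$ with probability tending to 1, and $\|w_{\hat S}\|_q=o_p(\sigma_L)$. Lemmas A.7 and A.8 hold simultaneously for the boundedly many subsets of $S$, so they may be applied to $\hat S$.

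Put $\mu_k=\Pi\beta_k-\beta_k$ and
$$Q_k(T)^q=\int E|\mu_k(t)+\nu_k^T(t)\xi|^q\,dt.$$
Since $\|\mu_k\|_\infty\le C\sigma_L$, we may take $F_n(t,z)=|\mu_k(t)/\sigma_L+z|^q$. This gives
$$\|\hat\beta_k-\beta_k\|_q=Q_k(\hat S)+o_p(\sigma_L)\quad(k\in\hat S),\qquad
\|\hat\beta_k^{or}-\beta_k\|_q=Q_k(S)+o_p(\sigma_L)\quad(k\in S).$$

For $k\in T\subset S$, we have $\{\boldsymbol\Sigma_T^{-1}\}_{kk}\le\{\boldsymbol\Sigma_S^{-1}\}_{kk}$, and hence $\nu_k^T\le\nu_k^S$. The function $x\mapsto E|\mu+x\xi|^q$ is even and convex, so $Q_k(T)\le Q_k(S)$. Also $Q_k(S)\ge c\sigma_L$. This proves part a for $k\in\hat S$. For $k\in S\setminus\hat S$, the loss is $\|\beta_k\|_q=o_p(\sigma_L)$. For $k\notin S$, both losses are 0.

For part b, take $F_n(t,z)=\phi\{z\sigma_L/\nu_k^T(t)\}$, with $\phi$ bounded and Lipschitz. Lemmas A.7 and A.8 give, for $k\in\hat S$,
$$\int\phi\{(\hat\beta_k-\Pi\beta_k)/\nu_k^{\hat S}\}\,dt=E\phi(\xi)+o_p(1).$$
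Approximating indicators by such functions and using the continuity of $\Phi$ gives convergence uniformly in $z$. If $L/L_*\to\infty$, then $\|\mu_k\|_\infty=o(\sigma_L)$, which gives the last assertion.

### A.4 Proof of Theorem 3

Pass to a subsequence along which $\Delta_n\ge\kappa r_n$ for some $\kappa>0$. Put $\Lambda'=\min(\Lambda,n)\to\infty$. In Lemma A.5, take $\psi=\psi_1$ if $(\Lambda'/n)^{1/2}\ge(\Lambda'/N)^\gamma$, and $\psi=\psi_2$ otherwise. Then
$$\|\psi\|_q\ge c\max\{\kappa r_n,(\Lambda'/n)^{1/2}\}.\tag{A.12}$$
For some $k$, the estimator has loss $\|\psi\|_q$ with probability at least $1/2$.

Let $g$ be a best uniform approximation to $\psi$ in $\mathcal G_L$. For $\psi_1$, the approximation error is 0. If $\psi_2$ is used, then $w^{\alpha+1/q}\ge c\kappa r_n$, so $Lw\to\infty$ because $q<\infty$. By (F1),
$$\|\psi_2-g\|_\infty\le CL^{-\alpha}(Lw)^{\alpha-d-1}=o(r_n).$$
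By (A.11) and Lemma A.6, with probability at least $3/4$,
$$\|\hat\beta_k^{or}-\psi\|_q\le C\sigma_L+o(r_n)\le Cn^{-1/2}+Cc_1^{1/2}r_n+o(r_n),$$
where $C$ does not depend on $c_1$. By (A.12), this is less than $\|\psi\|_q/B$ when $c_1$ is small and $n$ is large. The two events occur together with probability at least $1/4$.

### A.5 Proof of the Remark in Section 5

Let $\beta_1\equiv(\lambda_nr_n)^{1/2}$, with all other coefficients zero. The SCAD criterion is
$$pl(\mathbf g)=\mathbb P_n(y-\mathbf x^T\mathbf g)^2+\sum_kp_{\lambda_n}(\|g_k\|_2),$$
where $p_\lambda\ge0$ and $p_\lambda(u)=\lambda u$ for $u\le\lambda$. Apply (A.5) to all $p$ variables, and Lemma A.6 to the linear term. With probability tending to 1, for all $\mathbf g$,
$$pl(\mathbf g)-pl(\mathbf 0)\ge\sum_k\big[c\|g_k\|_2^2+p_{\lambda_n}(\|g_k\|_2)-O_p\{(\lambda_nr_n)^{1/2}\}\|g_k\|_2\big].$$
We have $cu^2+p_\lambda(u)\ge\min(c,1)\lambda u$ and $(\lambda_nr_n)^{1/2}=o(\lambda_n)$. Hence $\mathbf 0$ is the unique minimizer with probability tending to 1.
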